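# Size-Independent Time-Stability in Sequential Bilevel Linear Programming with Incomplete Information

Claude

*Autonomous unpublished manuscript*

A *leader* repeatedly allocates resources against a *follower* whose linear program she knows only in part. Borrero, Prokopyev and Sauré proved that *greedy* and *robust* policies reach a full-information optimum within $n$ periods, where $n$ is the number of the follower's activities, provided that the leader observes the unit costs or the levels of the activities performed. We give bounds that do not grow with $n$. Suppose that resources are integer and only tighten the follower's constraints, that at most $k$ units can be deployed, and that at most $s$ resources interfere with any one response. We prove that the same policies have *time-stability* at most $\min\{n,\binom{k+s}{k}\}$, and that this is the exact minimax value for $n\ge3$, $k\ge1$ and $s\ge2$. The bound $\binom{k+s}{k}$ remains attainable when neither unit costs nor levels are observed, when the constraint matrix is uncertain and, if $s$ is known, when the program is not max-min. For arbitrary mixed-integer resources we obtain a weaker bound that is still free of $n$, and we settle the question of finite convergence under matrix uncertainty.

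*Key words:* bilevel programming, interdiction, learning, incomplete information, time-stability, set-pair inequality

## 1. Introduction

In an interdiction problem a leader spends limited resources to degrade a system operated by a follower. Typically the system is large, while each player acts on a small part of it: a few patrols are deployed, and a smuggler uses one short route among many. If the interaction is repeated and the leader does not know the system, she must learn from the follower's reactions. It is then natural to ask whether her learning time is governed by the size of the system or by the size of the players' decisions.

This learning problem was introduced for shortest paths by Borrero et al. (2016). It was extended to max-min bilevel linear programs in *Sequential Max-Min Bilevel Linear Programming with Incomplete Information and Learning* by Borrero, Prokopyev and Sauré, which we cite as BPS (see Borrero et al. 2019 for the journal version). Performance is measured by *time-stability*, the first period from which the leader always acts optimally. The main result of BPS bounds the time-stability of a class $\Lambda$ of greedy and robust policies by the number $n$ of the follower's activities. They also show that no bound stated in terms of $n$ alone is better.

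This guarantee has three limitations.

(i) It grows with the system. The matching instances in BPS, however, give the leader a budget of $n-1$.

(ii) It requires *Value-Perfect* or *Response-Perfect* feedback. No bound is given under *Standard* feedback, which shows only the follower's total cost and which activities he performs. For an uncertain constraint matrix under Response-Perfect feedback, BPS leave finite convergence open. Yang et al. (2021) later showed that greedy policies can need exponentially many periods when only the total cost is seen.

(iii) It is confined to max-min objectives. For general objectives, Borrero et al. (2022) show that greedy and robust policies can fail, and that greedy and best-case policies recover the optimum.

To our knowledge, no time-stability bound in this literature is independent of the size of the system. We obtain such bounds in terms of the leader's *budget* $k$ and the *interference* $s$, the largest number of resources that interfere with a single response. We first assume that resources are integer and only tighten the follower's constraints, as in all three examples of BPS. Under either perfect feedback, every $\lambda\in\Lambda$ then satisfies

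$$\tau^\lambda\le\min\left\{n,\binom{k+s}{k}\right\}.$$

Apart from degenerate parameter values, no policy has a better worst case. The improvement is strict whenever $n>\binom{k+s}{k}$, and it is unbounded for fixed $k$ and $s$.

We then attain $\binom{k+s}{k}$ under Standard feedback, under matrix uncertainty, and for general objectives. The last result rests on a stronger fact: a leader who knows $s$ can learn the outcome of *every* feasible decision in the number of periods that she needs, in the worst case, to find one optimum. Finally, we drop the assumption on resources, at the price of a larger bound.

Our counting tool is the skew version of the set-pair inequality of Bollobás (1965), due to Frankl (1982) and Kalai (1984) and based on Lovász (1977). Requiring a new decision to interfere with earlier responses is the idea of the covering decomposition of Israeli and Wood (2002). Bounding such procedures through triangular patterns of candidates and witnesses, and searching for a witness against all earlier candidates, appear in Fabiański et al. (2019). The test in Section 5 is also in the spirit of the representative families of Monien (1985). Our contribution lies in the policies, the reductions to the set-pair inequality, and the matching lower bounds.

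Section 2 states the model. Section 3 proves the main bound and its optimality. Sections 4, 5 and 6 treat matrix uncertainty, general objectives and mixed-integer resources, and Section 7 concludes. Proofs omitted from the text are in the appendix.

## 2. Basic Model

Let $I$ and $A$ be finite sets of *resources* and *activities*, with $n:=|A|$. In each period $t=0,1,\dots$ the leader picks $x^t$ from

$$X:=\{x\in\mathbb R_+^I:\ Hx\le h,\ x_i\in\mathbb Z\text{ for }i\in I_{\mathbb Z}\},$$

where $I_{\mathbb Z}\subseteq I$. The follower answers with $y^t:=y(x^t)$, where $y(x)$ is an optimal solution of

$$z(x):=\min\{c^\top y:\ y\in Y(x)\},\qquad Y(x):=\{y\in\mathbb R_+^A:\ Fy+Lx\le f\}.$$

We assume that this minimum is attained, and write $z^t:=z(x^t)$ and $z^*:=\max_{x\in X}z(x)$.

A response $y$ *performs* activity $a$ if $y_a>0$. A lower-level constraint $d$ *restricts* $a$ if $F_{da}\ne0$. Resource $i$ *interferes* with $a$ if $L_{di}\neq0$ for some $d$ that restricts $a$. Let $I(y)$ be the set of resources that interfere with an activity performed by $y$.

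At time $t$ the leader knows a set $A^t$ of activities, the constraints that restrict them, the set $I^t$ of resources that interfere with them, and the upper-level constraints that involve these resources. BPS make the following assumptions.

**A1:** The leader knows the entries of $F,L,f,H,h$ that correspond to known activities, resources and constraints.

**A2:** She knows a polyhedron $\mathcal U^t$ that contains $(c_a:a\in A^t)$.

**A3:** $H\ge0$ and $h\ge0$.

**A4:** $Lx\le f$ for all $x\in X$.

Vectors are padded with zeros when needed, and $x|_J$ denotes $x$ with its entries outside $J$ set to zero. The leader must choose from the set $X^t:=\{x\in X:x=x|_{I^t}\}$, which she knows. By A3, $x|_J\in X$ whenever $x\in X$.

We take $X$ to be bounded. This is harmless in the max-min model: a resource that can grow without limit has a zero column in $H$, hence by A4 a nonpositive column in $L$, so it never helps the leader. The next assumption is used only where stated.

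**A5:** All resources are integer, and $L\ge0$.

**Definition 1.** An instance has *budget* $k$ and *interference* $s$ if $\sum_i x_i\le k$ and $|I(y(x))|\le s$ for every $x\in X$.

**Example 1.** In the attacker-defender knapsack problem of BPS with unit weights, the attacker disables up to $k$ of $n$ assets, and the defender operates the $s$ most profitable ones that remain. Assumption A5 holds, the budget is $k$, and the interference is $s$. ∎

### 2.1. Feedback

Feedback is always *Standard*: the leader observes $z^t$ and the set of activities performed by $y^t$, and she adds these to $A^t$. In particular, $I(y^t)\subseteq I^{t+1}$. There are two stronger modes.

- Under *Value-Perfect* feedback she also observes $c_a$ for each performed $a$, and adds the equations $\hat c_a=c_a$ to the uncertainty set.
- Under *Response-Perfect* feedback she also observes $y^t$, and adds the equation $\hat c^\top y^t=z^t$.

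### 2.2. Optimality Criteria

A *policy* $\pi$ maps the initial information and the feedback received so far to a decision in $X^t$. Its time-stability on an instance is

$$\tau^\pi:=\min\{t:\ z^u=z^*\text{ for all }u\ge t\}.$$

Regret is at most $\tau^\pi$ times the largest one-period loss, so all our upper bounds are also regret bounds.

BPS call a policy *weakly optimal* if it minimizes the worst-case time-stability over the instances with given $n$ and $n^0:=|A^0|$. We use the finer classes $\mathbb G(n,n^0,k,s)$, whose instances also satisfy A5 and have budget $k$ and interference $s$.

## 3. Greedy and Robust Policies

We first prove a bound for every greedy policy whose estimates have two simple properties. We then specialize it to each mode of feedback.

### 3.1. A General Bound under Standard Feedback

A response can be made infeasible only through the resources that interfere with it. The same observation underlies Lemma 8 of BPS.

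**Lemma 1.** *Let $x,x'\in X$ and $y\in Y(x)$. Then $y\in Y(x')$ if (i) $x'_i=x_i$ for all $i\in I(y)$, or if (ii) $L\ge0$ and $x'_i\le x_i$ for all $i\in I(y)$.*

Suppose that A5 holds. We say that $x'$ *challenges* $x$ if $x_i'>x_i$ for some $i\in I(y(x))$. Define

$$B(x):=\{(i,j)\in I\times\mathbb Z:\ 1\le j\le x_i\},\qquad W(x):=\{(i,x_i+1):\ i\in I(y(x))\}.$$

These two sets are disjoint, with $|B(x)|\le k$ and $|W(x)|\le s$. Moreover, $x'$ challenges $x$ exactly when $B(x')\cap W(x)\ne\emptyset$. By Lemma 1,

$$x'\text{ does not challenge }x\quad\Longrightarrow\quad y(x)\in Y(x')\ \text{ and }\ z(x')\le z(x).\tag{1}$$

**Lemma 2** (Frankl 1982, Kalai 1984). *Let $(P_j,Q_j)$, $j=1,\dots,M$, be pairs of disjoint sets with $|P_j|\le p$ and $|Q_j|\le q$. If $P_i\cap Q_j\neq\emptyset$ whenever $i<j$, then $M\le\binom{p+q}{p}$.*

**Definition 2.** Estimates $\hat z^t:X^t\to\mathbb R\cup\{+\infty\}$, computed from the history, are *admissible* if the following hold for every $t$.

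**E1:** $\max_{x\in X^t}\hat z^t(x)\ge z^*$.

**E2:** $\hat z^t(x)\le z^u$ whenever $u<t$ and $x\in X^t$ does not challenge $x^u$.

A *greedy policy* implements a maximizer $x^t$ of $\hat z^t$ up to the first period $\xi$ in which $z^t=\hat z^t(x^t)$. It repeats $x^\xi$ afterwards.

**Theorem 1.** *Under A5, every greedy policy with admissible estimates satisfies $\tau\le\xi\le\binom{k+s}{k}$.*

The leader recognizes period $\xi$ when it occurs, so she obtains a certificate of optimality. She needs to know neither $k$ nor $s$.

Standard feedback already provides admissible estimates. With $\min\emptyset=+\infty$, let

$$z_S^t(x):=\min\{z^u:\ u<t,\ x\text{ does not challenge }x^u\},$$

and let $\Lambda_S$ be the corresponding class of greedy policies. Property E2 holds by definition. By (1), $z_S^t\ge z$ on $X$. Since $z_S^t(x)=z_S^t(x|_{I^t})$, property E1 follows.

**Corollary 1.** *Under A5 and Standard feedback, $\tau^\lambda\le\binom{k+s}{k}$ for every $\lambda\in\Lambda_S$.*

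**Remark 1.** Policies in $\Lambda_S$ use no numerical entries of $c$, $F$, $L$ or $f$. In addition, Lemma 1 needs A4 only for the nonzero rows of $L$, and it is unaffected by restrictions on $y$ that do not involve $x$. Corollary 1 therefore also covers followers with integer variables or demand constraints, as long as $y(x)$ exists for all $x\in X$. In shortest path interdiction, $s$ is the largest number of arcs on a path that the evader may choose.

### 3.2. Policies in $\Lambda$ under Value-Perfect and Response-Perfect Feedback

Let $Y^t(x)$ be the set of $y\in\mathbb R_+^{A^t}$ that satisfy the known lower-level constraints. The class $\Lambda$ of BPS consists of the greedy policies for

$$z_R^t(x):=\min_{y\in Y^t(x)}\ \sup_{\hat c\in\mathcal U^t}\hat c^\top y .$$

We use two of their results. First, $z_R^t$ satisfies E1 (BPS, Theorem 1). Second, $\xi\le\bar n\le n$ (BPS, Theorems 2 and 3). Under Value-Perfect feedback, $\bar n$ is the number of activities whose cost is not known exactly at time $0$. Under Response-Perfect feedback, $\bar n=\dim\mathcal U^0+|A\setminus A^0|$.

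**Theorem 2.** *Suppose that A5 holds and that feedback is Value-Perfect or Response-Perfect. Then every $\lambda\in\Lambda$ satisfies*

$$\tau^\lambda\le\xi\le\min\left\{\bar n,\binom{k+s}{k}\right\}.$$

*Proof.* By Theorem 1 it suffices to check E2. Let $u<t$, and suppose that $x\in X^t$ does not challenge $x^u$. By (1), $y^u\in Y(x)$. As $y^u$ is supported on $A^t$, it belongs to $Y^t(x)$. Either update ensures that $\hat c^\top y^u=z^u$ for all $\hat c\in\mathcal U^t$. Hence $z_R^t(x)\le z^u$. ∎

**Example 1 (continued).** If $k=2$ and $s=10$, the attacker acts optimally from period $66$ on, however many assets the defender owns. ∎

The next result shows that the bound cannot be lowered by even one period.

**Proposition 1.** *Let $k\ge1$, $s\ge2$, $n\ge3$ and $0\le n^0\le n$, and put $N:=\min\{n,\binom{k+s}{k}\}$. Every policy has time-stability at least $N$ on some instance in $\mathbb G(n,n^0,k,s)$, even if feedback is both Value-Perfect and Response-Perfect. Hence the policies in $\Lambda$ are weakly optimal on each of these classes.*

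*Proof.* Note that $N\ge3$. Let $I=\{1,\dots,k+s\}$ and $A=\{1,\dots,n\}$. Choose distinct $s$-subsets $S_1,\dots,S_N$ of $I$ such that the first three lie in a common $(s+1)$-set. Then $S_3\subseteq S_1\cup S_2$.

Let $X$ consist of the binary vectors that satisfy $\sum_{i\in Q}x_i\le|Q|-1$ for every $Q\subseteq I$ meeting all of $S_1,\dots,S_N$. Thus a binary $x$ is feasible exactly when it vanishes on some $S_a$. We call each such activity $a$ *available*. The follower's constraints are

$$\sum_{a\in A}y_a\le1,\qquad y_a+x_i\le1\quad(a\le N,\ i\in S_a).$$

Set $c_a=1$ for $a>N$ and $c_a=-p_a$ for $a\le N$, with distinct profits $p_a\in(0,N]$. Let $A^0=\{1,\dots,n^0\}$ and $\mathcal U^0=[-N,1]^{A^0}$.

The follower performs only the most profitable available activity, at level one. The instance therefore belongs to $\mathbb G(n,n^0,k,s)$. The indicator vector of $I\setminus S_a$ leaves only $a$ available. Hence a decision is optimal if and only if it leaves only the least profitable of $1,\dots,N$ available.

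Run the policy in periods $0,\dots,N-2$ on the *base instance* $p_a=a$. Some activity $b\le N$ is not performed. Consider two instances.

- The first is the base instance with $p_b$ lowered to $1/2$. This changes no response in these periods, and $b$ is now least profitable.
- If $b\ne1$, the second is the base instance itself. If $b=1$, it is the base instance with $p_1$ raised to $5/2$. Again no response changes. Indeed, whenever activity $1$ was available, another activity was performed. It was not activity $2$, because $3$ is available whenever $1$ and $2$ are. Its profit was thus at least $3$. In either case, $b$ is not least profitable.

The two instances generate the same history, so the policy makes the same decision in period $N-1$. They have no common optimal decision. On one of them, $\tau\ge N$. ∎

Taking $n\ge\binom{k+s}{k}$ shows that Corollary 1 is also best possible for $k\ge1$ and $s\ge2$.

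**Remark 2.** Randomization saves at most one period. Fix the random seed. If some $b\le N$ is never performed on the base instance, then the run with $p_b=1/2$ is identical and never optimal. A policy with almost surely finite time-stability on all these instances must therefore see all $N$ activities on the base instance. There, $\tau\ge N-1$ almost surely.

**Remark 3.** Under Standard feedback alone, no bound in terms of $n$ exists. Take distinct unit vectors $v_1,\dots,v_s\in\mathbb R^2$ with positive entries, and $\delta\in(0,1)$ with $v_i^\top v_j\le1-\delta$ for $i\ne j$. Let $X=\{0,e_1,\dots,e_s\}$, impose $v_j^\top y+\delta x_j\le1$ for all $j$, and set $c=-v_\ell\in\mathcal U^0:=[-1,0]^2$. The follower may answer $v_\ell$ to every $x\neq e_\ell$, and $(1-\delta)v_\ell$ to the unique optimum $e_\ell$. The feedback does not depend on $\ell$ until $e_\ell$ is played. So $\tau\ge s-1$ for some $\ell$, although $n=2$ and $k=1$.

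## 4. Matrix Uncertainty

In the matrix model of BPS the leader knows the costs of the activities in $A^t$ and the zero pattern of their columns in $F$. The polyhedron $\mathcal U^t$ now contains the nonzero entries of these columns. The class $\Lambda_E$ consists of the greedy policies for

$$z_E^t(x):=\min\{c^\top y:\ y\in\mathbb R_+^{A^t},\ \hat F_dy+L_dx\le f_d\text{ for all }\hat F\in\mathcal U^t\text{ and all known }d\},$$

where the subscript $d$ denotes a row. These estimates satisfy E1 (BPS, Proposition 4(i)).

Value-Perfect feedback now reveals the columns of the performed activities, and then $\xi\le n$ (BPS, Proposition 5). Response-Perfect feedback reveals $y^t$, and the leader adds the inequalities $\hat F_dy^t\le f_d-L_dx^t$ for all known $d$. This is update (11) of BPS, which we apply in every period. For this feedback they prove convergence only when the constraints are equalities or slacks are observed. Part (ii) below answers their open question.

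**Theorem 3.** *Let $\lambda\in\Lambda_E$, and let feedback be Value-Perfect or Response-Perfect.*

*(i) Under A5, $\tau^\lambda\le\xi\le\binom{k+s}{k}$.*

*(ii) With or without A5, $\tau^\lambda\le\xi$, and $\xi$ is at most the number of nonempty faces of the polytope $\operatorname{conv}X$.*

Under Response-Perfect feedback, the binomial coefficient cannot be replaced by a polynomial in the size of the problem.

**Proposition 2.** *Let $k,s\ge1$ and let feedback be Response-Perfect. For every policy there is an instance satisfying A5, with budget $k$, interference $s$, $n=n^0=k+s$ and one uncertain constraint, on which $\tau\ge\binom{k+s}{k}-1$.*

## 5. General Bilevel Objectives

Suppose now that the leader maximizes

$$w(x):=g^\top y(x)-r^\top x,\qquad r\ge0,$$

where $g$ is unrelated to $c$. She knows $r_i$ for $i\in I^t$ and observes $g^\top y^t$ in addition to Standard feedback. Time-stability is defined with $w$ in place of $z$. The max-min model is the case $g=c$, $r=0$.

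The follower breaks ties either always in her favor ($\sigma=-1$) or always against her ($\sigma=1$), and she knows which. Thus $y(x)$ attains the lexicographic minimum

$$v(x):=\operatorname{lexmin}\{(c^\top y,\ \sigma g^\top y):\ y\in Y(x)\}.$$

We call $v(x)$ the *outcome* of $x$, and compare outcomes lexicographically. Under A5, (1) shows that $v(x)$ is at most the prediction

$$v^t(x):=\min\{v(x^u):\ u<t,\ x\text{ does not challenge }x^u\},\qquad\min\emptyset:=+\infty.$$

An upper bound is no longer a reason to discard $x$, because the leader may benefit from a cheaper response that she has not seen. Branching on the resources that interfere with each response resolves this, but it can take $1+s+\dots+s^k$ periods. Instead, we test whether an unseen response is still consistent with the history.

**Definition 3.** A decision $x\in X$ is *open* at time $t$ if there is a set $W$, called a *witness*, such that $|W|\le s$, $W\cap B(x)=\emptyset$, and

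$$W\cap B(x^u)\ne\emptyset\quad\text{for every }u<t\text{ with }v(x^u)\ge v^t(x).$$

A policy in $\Lambda_G$ implements an open decision in $X^t$ with the largest prediction. Let $\xi$ be the first period in which there is none. From then on, the policy implements a decision in $X^\xi$ that maximizes the payoff computed from $v^\xi$.

The test is finite, since $W$ may be taken inside $\bigcup_{u<t}B(x^u)$.

**Theorem 4.** *Suppose that A5 holds and that the leader knows $s$. Every $\lambda\in\Lambda_G$ satisfies $v^\xi(x)=v(x)$ for all $x\in X$, and*

$$\tau^\lambda\le\xi\le\binom{k+s}{k}.$$

By Proposition 1, this is the exact minimax value for $k\ge1$ and $s\ge2$. In terms of these two parameters, general bilevel programs take no longer to learn than max-min programs. Remark 1 applies to $\Lambda_G$ as well.

## 6. Mixed-Integer Resources

We return to the max-min objective and drop A5, so resources may be continuous and $L$ may have entries of both signs. For $J\subseteq I$, let $V_J$ be the set of vertices of $\operatorname{conv}X$ with support in $J$. The leader knows $V_J$ whenever $J\subseteq I^t$. Define

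$$\kappa:=\max_{x\in V_I}|\operatorname{supp}x|,\qquad\nu:=\max_{x\in V_I}|V_{\operatorname{supp}x}|.$$

**Definition 4.** A policy in $\Lambda_M$ works in phases $j=1,2,\dots$. If phase $j$ starts at time $t$, the policy picks a vertex in $V_{I^t}$ whose support $J_j$ meets each of $W_1,\dots,W_{j-1}$. It implements every element of $V_{J_j}$ once and sets

$$W_j:=\Big(\bigcup_{x\in V_{J_j}}I(y(x))\Big)\setminus J_j.$$

If no such vertex exists, it implements forever the decision with the largest observed cost.

**Theorem 5.** *Under Standard feedback, in both the cost and the matrix model, every $\lambda\in\Lambda_M$ satisfies*

$$\tau^\lambda\le\nu\binom{\kappa+\nu s}{\kappa}.$$

For example, with continuous resources and $q$ upper-level constraints, counting basic solutions gives $\kappa\le q$ and $\nu\le\binom{2q}{q}$. The bound then depends only on $q$ and $s$.

In the cost model with either perfect feedback, the leader can run a policy in $\Lambda$ in even periods and one in $\Lambda_M$ in odd periods, each on its own history, until one of them certifies an optimum. This yields time-stability at most $2\min\{\bar n,\nu\binom{\kappa+\nu s}{\kappa}\}$ without A5.

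## 7. Conclusions

For integer interdiction, the worst-case learning time under perfect feedback is exactly $\min\{n,\binom{k+s}{k}\}$ when $n\ge3$, $k\ge1$ and $s\ge2$. The two terms behave differently. The first fails under Standard feedback, and it fails under matrix uncertainty with Response-Perfect feedback. The second survives both changes, as well as the passage to general objectives.

Our bounds count periods, and a single period may require solving a hard optimization problem. We do not claim that Theorem 5 is tight. The minimax value for continuous resources remains to be determined.

## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** Fix a lower-level constraint $d$. If $L_d=0$, the constraint does not depend on the leader's decision. If $d$ restricts no performed activity, then $F_dy=0$, and the constraint holds at $x'$ by A4. Otherwise, every $i$ with $L_{di}\ne0$ lies in $I(y)$. Either hypothesis then gives $L_dx'\le L_dx$, so $F_dy+L_dx'\le f_d$. ∎

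**Proof of Theorem 1.** By E1, $z^t\le z^*\le\hat z^t(x^t)$ for all $t\le\xi$. If $\xi$ is finite, $x^\xi$ is therefore optimal. Hence $\tau\le\xi$.

Let $M\le\xi$ be finite, so that $z^t<\hat z^t(x^t)$ for $t=0,\dots,M-1$. List these periods in two groups: first those with $z^t<z^*$, then those with $z^t=z^*$. Keep each group in chronological order. We claim that $x^t$ challenges $x^u$ whenever $u$ is listed before $t$.

Suppose not. Then $z^t\le z^u$ by (1), so $u$ and $t$ are in the same group, and thus $u<t$. By E1 and E2,

$$z^*\le\hat z^t(x^t)\le z^u\le z^*.$$

Both periods are therefore in the second group, and $z^t=z^*=\hat z^t(x^t)$. This contradicts $t<\xi$.

By the claim, the pairs $(W(x^t),B(x^t))$ in the listed order satisfy the hypotheses of Lemma 2. Hence $M\le\binom{k+s}{k}$, and the same bound holds for $\xi$. ∎

## Appendix B: Proofs for Section 4

**Proof of Theorem 3.** Let $u<t$ and $\hat F\in\mathcal U^t$. If $d$ restricts an activity performed by $y^u$, either update gives $\hat F_dy^u+L_dx^u\le f_d$. For every other known $d$ we have $\hat F_dy^u=0$, because the zero pattern is known. Together with A4, this shows that

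$$z_E^t(x^u)\le z^u.\tag{2}$$

(i) Suppose that $x\in X^t$ does not challenge $x^u$. Then $L_dx\le L_dx^u$ for rows of the first kind, and A4 handles rows of the second kind. So $y^u$ is feasible in the problem defining $z_E^t(x)$. This proves E2, and Theorem 1 applies.

(ii) As before, E1 gives $\tau^\lambda\le\xi$. The bounded set $X$ is a finite union of polytopes, so $\operatorname{conv}X$ is a polytope. Since $X\subseteq\mathbb R^I_+$, the set $\operatorname{conv}X^t$ is one of its faces.

The functions $z$ and $z_E^t$ are convex on $\operatorname{conv}X$ and $\operatorname{conv}X^t$, respectively, because their constraints are jointly convex in $(x,y)$. Their maxima on these polytopes are therefore $z^*$ and, for $t\le\xi$, $z_E^t(x^t)$. Recall that a convex function that attains its maximum over a convex set at a relative interior point is constant on that set.

Suppose that $u<t<\xi$ and that $x^u$ and $x^t$ lie in the relative interior of the same face $\Phi$ of $\operatorname{conv}X$. Then $\Phi\subseteq\operatorname{conv}X^t$, and $z_E^t$ is constant on $\Phi$. By E1 and (2),

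$$z^*\le z_E^t(x^t)=z_E^t(x^u)\le z^u\le z^*.$$

So $z$ attains its maximum at $x^u$, and it too is constant on $\Phi$. Hence $z^t=z^*=z_E^t(x^t)$, contradicting $t<\xi$. The decisions before period $\xi$ thus lie in the relative interiors of distinct faces. ∎

**Proof of Proposition 2.** Let $A=I=\{1,\dots,k+s\}$, and let $X$ consist of the binary vectors with at most $k$ ones. For a hidden $s$-set $S\subseteq A$, the follower maximizes $\sum_a(1+\varepsilon2^{-a})y_a$ over $y\ge0$ subject to

$$y_a+x_a\le1\ \ (a\in A),\qquad\sum_{a\in A}y_a\le s,\qquad\sum_{a\in A}y_a+\sum_{a\in S}y_a\le2s-1.$$

The leader knows all the data except the coefficients of the last constraint, which she knows to lie in $[1,2]$. Let $R(x):=\{a:x_a=0\}$, so that $|R(x)|\ge s$. Choose $0<\varepsilon<1/(2s)$ so small that, for all $S$ and $x$, every optimal response also maximizes $\sum_ay_a$. This is possible because there are finitely many feasible polytopes, each with finitely many vertices.

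If $R(x)=S$, the response is supported in $S$, and its profit is at most $(1+\varepsilon)(s-\tfrac12)<s$.

If $R(x)\ne S$, then $R(x)$ contains an $s$-set other than $S$, whose indicator vector is feasible. The profit is thus at least $s$, and the response lies on the face $\sum_ay_a=s$. On this face the last constraint reads $\sum_{a\in S}y_a\le s-1$. The two sums are over nested sets, so the system is totally unimodular and the face has binary vertices. These have distinct profits. Hence the response is unique and performs $s$ activities.

It follows that the interference is $s$, and that $x$ is optimal if and only if $R(x)=S$.

Let $T(x)$ consist of the $s$ smallest indices in $R(x)$. Its indicator vector is the unique optimum when the last constraint is dropped. It is therefore the response whenever $T(x)\ne S$. Simulate the policy against these responses for $\binom{k+s}{k}-1$ periods, and choose $S$ different from every $T(x^t)$ that occurs. On this instance the simulated history is the true one, and none of its decisions is optimal. ∎

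## Appendix C: Proofs for Sections 5 and 6

**Proof of Theorem 4.** We start with three facts about an arbitrary $x\in X$.

(a) *If $x$ is not open at time $t$, then $v^t(x)=v(x)$.* Otherwise $v(x)<v^t(x)$. Every $x^u$ with $v(x^u)\ge v^t(x)$ then has a larger outcome than $x$, so it challenges $x$ by (1). Thus $W(x)$ is a witness.

(b) *We have $v^t(x|_{I^t})=v^t(x)$, and if $x$ is open at time $t$, so is $x|_{I^t}$.* The equality holds because $I(y^u)\subseteq I^t$ for $u<t$. The same witness works because $B(x|_{I^t})\subseteq B(x)$.

(c) *We have $v^{t+1}(x)\le v^t(x)$, and if $x$ is open at time $t+1$, it is open at time $t$.* The inequality is immediate. It implies that every requirement on a witness at time $t$ is also imposed at time $t+1$.

For $t<\xi$ put $p_t:=v^t(x^t)$. If $t+1<\xi$, then $x^{t+1}|_{I^t}$ is open at time $t$ by (c) and (b). The choice of $x^t$ gives

$$p_{t+1}\le v^t(x^{t+1})=v^t(x^{t+1}|_{I^t})\le p_t.$$

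Let $M\le\xi$ be finite. Call a period $t<M$ *exact* if $v(x^t)=p_t$, and *inexact* if $v(x^t)<p_t$. If $t$ is exact, let $W_t$ be a witness for $x^t$ at time $t$. If $t$ is inexact, let $W_t:=W(x^t)$. In both cases $|W_t|\le s$ and $W_t\cap B(x^t)=\emptyset$.

List the periods by decreasing outcome. Among periods with the same outcome, list first the inexact ones in reverse chronological order, and then the exact ones in chronological order. We claim that $B(x^u)\cap W_t\neq\emptyset$ whenever $u$ is listed before $t$.

*Case 1: $t$ is exact.* Then $v(x^u)\ge v(x^t)=p_t$. If $u>t$, then $v(x^u)\le p_u\le p_t$, so equality holds throughout. Period $u$ would be exact, with the same outcome as $t$, and would be listed after $t$. Hence $u<t$, and the witness $W_t$ meets $B(x^u)$.

*Case 2: $t$ is inexact and $v(x^u)>v(x^t)$.* By (1), $x^u$ challenges $x^t$, which is the claim.

*Case 3: $t$ is inexact and $v(x^u)=v(x^t)$.* By the order of the list, $u$ is inexact and $u>t$. Therefore $v^u(x^u)>v(x^u)=v(x^t)$. By the definition of $v^u$, the decision $x^u$ must challenge $x^t$.

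Lemma 2, applied to the pairs $(B(x^t),W_t)$ in the listed order, gives $M\le\binom{k+s}{k}$. Hence $\xi\le\binom{k+s}{k}$.

By (b), no decision in $X$ is open at time $\xi$, and so $v^\xi=v$ on $X$ by (a). In particular, $x$ and $x|_{I^\xi}$ have the same outcome. Since $r\ge0$, we get $w(x|_{I^\xi})\ge w(x)$. Thus $X^\xi$ contains an optimal decision, and the leader knows $w$ on $X^\xi$. She acts optimally from period $\xi$ on. ∎

**Lemma 3.** *Let $J\subseteq I$, choose $y_v\in Y(v)$ for each $v\in V_J$, and put $K:=\bigcup_{v\in V_J}I(y_v)$. If $x\in X$ vanishes on $K\setminus J$, then $Y(x)$ contains a convex combination of the vectors $y_v$.*

*Proof.* By A3, $x|_J\in X$, so $x|_J$ is a convex combination $\sum_v\alpha_vv$ of vertices of $\operatorname{conv}X$. By nonnegativity, only vertices in $V_J$ occur. By linearity, $y:=\sum_v\alpha_vy_v$ lies in $Y(x|_J)$. Moreover, $I(y)\subseteq K$, and $x$ agrees with $x|_J$ on $K$. Lemma 1(i) gives $y\in Y(x)$. ∎

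**Proof of Theorem 5.** The sets $W_j$ and $J_j$ are disjoint, with $|W_j|\le\nu s$ and $|J_j|\le\kappa$. By construction, $W_i\cap J_j\neq\emptyset$ for $i<j$. By Lemma 2 there are at most $\binom{\kappa+\nu s}{\kappa}$ phases, and each lasts at most $\nu$ periods.

Let $t$ be the first period after the last phase, and let $\zeta$ be the largest observed cost. It remains to show that $z^*\le\zeta$.

Every $v\in V_{I^t}$ vanishes on some $W_j$. Apply Lemma 3 with $J=J_j$ and the responses observed in phase $j$. This gives $y_v\in Y(v)$ with $c^\top y_v\le\zeta$ and $I(y_v)\subseteq I^t$.

Now apply Lemma 3 again, with $J=I^t$ and these vectors $y_v$. Here $K\setminus J$ is empty, so $z(x)\le\zeta$ for every $x\in X$. ∎
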